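\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}

\title[Normal deviations in total variation]{Normal deviations of the perturbed compositional gradient flow in total variation: Rates uniform in the inner step size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The perturbed compositional gradient flow is a diffusion model of stochastic compositional gradient descent with outer step size $\eta$ and inner step size $\eps$. Hu and Li proved that, for fixed $\eps$ and on a fixed time interval, the rescaled deviations of its slow component converge weakly to a Gaussian process. We construct an explicit Gauss--Markov process that approximates the slow and fast components jointly, with total variation error $O(\sqrt\eta)$ at each positive time, uniformly in $\eta\le\eps\le1$. At $N$ equally spaced times the error is $O(\min\{N\sqrt\eta,\sqrt{N\eps}\})$. When $\eta/\eps\to0$ and explicit coefficients do not vanish, the resulting threshold $N\asymp\max\{\eta^{-1/2},\eps^{-1}\}$ is exact: beyond it, the law is asymptotically singular to every Gaussian law. For trajectories attracted to a non--degenerate local minimum, the upper bounds persist over polynomially long times.
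\end{abstract}

\maketitle

\section{Introduction}

The subject of this work is the following system on $\R^n\times\R^m$:
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
dX_t=B_2(X_t,Y_t)dt+\sqrt\eta\,\Sigma_2(X_t,Y_t)dW^2_t, & X_0=x_0,\\[2pt]
h\,dY_t=(B_1(X_t)-Y_t)dt+\sqrt\eta\,\Sigma_1(X_t)dW^1_t, & Y_0=y_0.
\end{array}\right.
\end{equation}
Here $0<\eta\le\eps\le1$, $h=\eta/\eps$, and $W^1,W^2$ are independent Brownian motions. Put $A_i=\Sigma_i\Sigma_i^\top$.

For random functions $f:\R^m\to\R$ and $g:\R^n\to\R^m$, let $(B_1,A_1)$ be the mean and covariance of $g(x)$, and let $(B_2,A_2)$ be those of $-\partial g(x)^\top\nabla f(y)$. Then \eqref{sys} is the \emph{perturbed compositional gradient flow} of Hu and Li \cite{HL}. It models the stochastic compositional gradient descent (SCGD) algorithm \cite{WFL} for minimizing $\E f\circ\E g$, on the time scale where one iteration lasts $\eta$.

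Our standing assumption is that \emph{$B_1,B_2,\Sigma_1,\Sigma_2$ are bounded, with bounded continuous derivatives up to order three, and $A_1,A_2$ are positive definite at every point.} This is the setting of \cite{HL}, with boundedness in place of compact support, which is incompatible with non--degeneracy everywhere.

\subsection{The classical limit and a smoothed flow.}

Let $\nu_x=\mathcal N(0,\frac12A_1(x))$. For a function $q$ of $v=(x,y)$ set
$$q^\eps(v)=\int q(x,y+\sqrt\eps\,\theta)\,\nu_x(d\theta).$$
The averaged motion solves $\dot X^\eps=\bar B^\eps(X^\eps)$, $X_0^\eps=x_0$, where $\bar B^\eps(x)=B_2^\eps(x,B_1(x))$. For independent $f,g$, the motion $X^0$ is the gradient flow of $\E f\circ\E g$. Hu and Li prove on a fixed interval that $\E|X_t-X^\eps_t|^2\le C(h^2+\eta)$ \cite[Lemma 3.5]{HL}. Their main result \cite[Proposition 2]{HL} is that, for \emph{fixed} $\eps$, the process
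$$Z^{\eps,\eta}=(X-X^\eps)/\sqrt\eta$$
converges weakly to a Gaussian process as $\eta\to0$.

In SCGD both step sizes are small, and then $Z^{\eps,\eta}$ need not even be tight; see Section \ref{sec:rem}(a). We therefore keep the fast variable and only smooth the coefficients. With $\xi\sim\mathcal N(0,I_m)$ and $0\le\tau\le\infty$, define
\begin{gather}
z_\tau=\sqrt\eps\Big(e^{-\tau}\theta+\sqrt{(1-e^{-2\tau})/2}\;\Sigma_1(x)\xi\Big),\qquad \cP_\tau q(v,\theta)=\E\,q(x,y+z_\tau),\label{mehler}\\
\Psi(v,\theta)=\int_0^\infty e^{-\tau}(\cP_\tau-\cP_\infty)(\partial_yB_2)(v,\theta)\,d\tau .\notag
\end{gather}
Note that $\cP_\infty q=q^\eps$. The smoothed coefficients are
$$b^\eps(v)=\begin{pmatrix}B_2^\eps(v)\\ B_1(x)-y\end{pmatrix},\qquad
a^\eps(v)=\diag\Big(A_2^\eps(v)+\int\Psi A_1\Psi^\top d\nu_x,\ A_1(x)\Big).$$
Write $V=(X,Y)$, $W=(W^2,W^1)$ and $\Lambda=\diag(I_n,h^{-1}I_m)$. Let $v_t=(x_t,y_t)$ solve $\dot v=\Lambda b^\eps(v)$, $v_0=(x_0,y_0)$, and put $J_t=\partial b^\eps(v_t)$. Our approximation of $V$ is the Gauss--Markov process
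\begin{equation}\label{gauss}
\cG_t=v_t+U_t,\qquad dU_t=\Lambda\big(J_tU_t\,dt+\sqrt\eta\,a^\eps(v_t)^{1/2}dW_t\big),\quad U_0=0 .
\end{equation}

\subsection{Uniform rates in total variation.}

We use the Hellinger distance, $d_H^2(\mu,\mu')=1-\int\sqrt{d\mu\,d\mu'}$, for which $d_H^2\le d_{TV}\le\sqrt2\,d_H$. Two time horizons are considered.
\begin{itemize}
\item[(F)] $T$ is fixed and $0<\eta\le\eps\le1$ are arbitrary.
\item[(S)] $X^0_t\to x_*$ as $t\to\infty$, and the eigenvalues of $M_*=\partial\bar B^0(x_*)$ have negative real parts. Moreover $\eps,h\le c_0$, with $c_0>0$ given by Lemma \ref{lem:flow}, and $T=\eta^{-K}$ for an arbitrary fixed $K>0$.
\end{itemize}
Setting (S) covers convergence of the gradient flow to a non--degenerate local minimum. Constants may depend on the coefficients, on $(x_0,y_0)$, on $T$ in (F) and on $K$ in (S). They do not depend on $\eps$, $\eta$ or the observation times.

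\begin{theorem}\label{thm:main}
In setting (F) or (S), for all $N\geq1$ and $0=t_0<t_1<\dots<t_N\le T$,
$$d_H^2\big((V_{t_j})_{j=1}^N,(\cG_{t_j})_{j=1}^N\big)\le C\sum_{j=1}^N\min\Big\{\eps,\ \frac{\eta}{(t_j-t_{j-1})\wedge1}\Big\}.$$
\end{theorem}

In particular $d_{TV}(V_t,\cG_t)\le C\sqrt{\eta/(t\wedge1)}$, whatever the inner step size. The natural small parameter for averaging is $\sqrt h$, and the one for linearizing in $Y$ is $\sqrt\eps$. The rate $\sqrt\eta$ is their product.

The same method gives a rate for the classical limit. Put
$$\Pi(v)=(I_n,\ \partial_yB_2^\eps(v)),\qquad \bar A^\eps(x)=(\Pi a^\eps\Pi^\top)(x,B_1(x)),$$
and let $dZ^\eps=\partial\bar B^\eps(X^\eps)Z^\eps dt+\bar A^\eps(X^\eps)^{1/2}dW^2$, $Z^\eps_0=0$.

\begin{theorem}\label{thm:classical}
In setting (F), for the same observation times,
$$d_H^2\big((Z^{\eps,\eta}_{t_j})_{j=1}^N,(Z^\eps_{t_j})_{j=1}^N\big)\le C\,\frac{\eta}{\eps^2}\sum_{j=1}^N\frac1{t_j-t_{j-1}} .$$
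For fixed $\eps$, moreover, $Z^{\eps,\eta}\to Z^\eps$ weakly in $\mathbf C([0,T];\R^n)$.
\end{theorem}

For fixed $T$ and $t_j=jT/N$, Theorem \ref{thm:main} bounds the total variation distance by $C\min\{N\sqrt\eta,\sqrt{N\eps}\}$. This tends to zero if
$$N=o(N_*),\qquad N_*=\max\{\eta^{-1/2},\eps^{-1}\}.$$
In general no Gaussian approximation works beyond $N_*$. To state this, fix $e\in\R^n$ and put
\begin{gather*}
\phi_\tau=e\cdot(\cP_\tau-\cP_\infty)B_2,\qquad \omega=\int_0^\infty\phi_\tau\,d\tau,\qquad A_e=e^\top A_2e,\\
\mathcal K^\eps(v)=6\int\big(\eps^{-2}\phi_0\,\omega^2+\eps^{-1}\omega\,A_e(x,y+\sqrt\eps\theta)\big)\,\nu_x(d\theta).
\end{gather*}
We will see that $\mathcal K^\eps$ extends continuously to $\eps=0$, with
\begin{equation}\label{K0}
\mathcal K^0=3\,\partial_y^2(e\cdot B_2)[w,w]+3\,w\cdot\nabla_yA_e,\qquad w=A_1\nabla_y(e\cdot B_2).
\end{equation}

\begin{theorem}\label{thm:sharp}
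Fix $T$ and let $t_j=jT/N$. Suppose that $h\to0$, $\eps\to\eps_0\in[0,1]$ and $N/N_*\to\infty$. Put $\bar v_t=(X_t^{\eps_0},B_1(X_t^{\eps_0}))$. Below, infima are taken over all Gaussian laws $Q$.
\begin{itemize}
\item[(i)] If $\eps/\sqrt\eta\to\infty$, and $\mathcal K^{\eps_0}(\bar v_t)\ne0$ for some $e$ and $t\in[0,T]$, then
$$\inf_Qd_{TV}\big((X_{t_j})_{j=1}^N,Q\big)\to1.$$
\item[(ii)] If $\eps=O(\sqrt\eta)$, and $\nabla_yA_e(\bar v_t)\ne0$ for some $e$ and $t\in[0,T]$, then
$$\inf_Qd_{TV}\big((V_{t_j})_{j=1}^N,Q\big)\to1.$$
\end{itemize}
\end{theorem}

\subsection{Connection with earlier work.}

Normal deviations from an averaged motion go back to Khasminskii \cite{Kh}. Since \cite{HL}, R\"ockner and Xie \cite{RX} have obtained rates against smooth test functions for fully coupled systems with irregular coefficients. The results closest to ours are those of Bourguin and Spiliopoulos \cite{BS} and Dhama \cite{Dh}. They bound the Wasserstein distance of a scalar deviation at one time from its Gaussian limit. In the scaling of \eqref{sys} with fixed $\eps$, both bounds have order $\eta^{1/4}$. The first holds on a finite interval. The second holds for all times, for dissipative systems whose fast motion does not depend on the slow one. Xie and Zhang \cite{XZ} approximate the joint law of the unrescaled slow and fast variables uniformly in time, against H\"older test functions.

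These works allow more general fast motions than \eqref{sys}. For \eqref{sys}, Theorem \ref{thm:main} gives the exponent $1/2$ in total variation, in every dimension, for both components and for a growing number of times. Above all, it is uniform as the invariant law of the fast motion collapses. For discrete nonlinear two--time--scale schemes with constant steps, Lamouri, Baudry and Gast \cite{LBG} give related bounds on the bias and mean square error.

Our corrector argument follows the Poisson equation method \cite{PV,HL}. Comparing transition laws along a grid is the approach of Konakov, Mammen and Woerner \cite{KMW} for Markov chains and their diffusion limits; see also \cite{KKM}. Lemma \ref{lem:stein} combines second order Poincar\'e inequalities \cite{Ch,NPR}, in the pointwise form of Vidotto \cite{Vi}, with a Fisher information argument as in \cite{NN} and localization as in \cite{BC}.

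\medskip\noindent\textbf{Organization.} Section \ref{sec:av} establishes averaging around the smoothed flow. Section \ref{sec:normal} proves Theorem \ref{thm:main}, and Section \ref{sec:error} proves the other two theorems. Section \ref{sec:rem} contains remarks, and the appendix contains two facts about distances between laws.

\medskip\noindent\textbf{Notational conventions.} Matrices carry the operator norm, and $\|\cdot\|_p$ is the norm in $L^p(\mathbf P)$. A random quantity is $\cO(a)$ if its $L^p$ norm is at most $C_pa$ for every $p<\infty$. Such bounds pass through integrals by the Minkowski and Burkholder--Davis--Gundy inequalities, which we use without further mention. We extend $W^1$ to negative times. Then $\E_s$ and $\mathrm{Law}_s$ denote expectation and law given the noise up to time $s$. The standard Gaussian law is $\gamma$, and $\mathcal W_2$ is the quadratic Wasserstein distance. Superscripts denote blocks, so $G^{x\bullet}$ consists of the first $n$ rows of $G$ and $G^{\bullet x}$ of its first $n$ columns. Finally,
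$$k(t)=h^{-1}e^{-t/h},\qquad \int_0^\infty k=1,\qquad \eta\int_0^\infty k^2=\eps/2,\qquad \eta\le h\le1 .$$

\section{Approximation by the smoothed flow: Averaging principle.}\label{sec:av}

All times lie in $[0,T]$, in setting (F) or (S). Let $\Phi(t,s)$ be the propagator of $\dot z=\Lambda J_tz$, and set
$$G(t,s)=\Phi(t,s)\Lambda,\qquad \cC_{s,t}=\eta\int_s^tG(t,u)a^\eps(v_u)G(t,u)^\top du .$$
The transition kernel of $\cG$ is $Q_{s,t}(z,\cdot)=\mathcal N(v_t+\Phi(t,s)(z-v_s),\cC_{s,t})$.

\begin{lemma}\label{lem:flow}
In (F), and in (S) with $c_0$ small enough, $v_t$ stays in a fixed compact set, $|\dot v_t|\le C(1+k(t))$, and for some constant $\lambda\in(0,\frac12]$,
\begin{equation}\label{G}
\begin{gathered}
|G^{x\bullet}(t,s)|+|G^{\bullet x}(t,s)|\le Ce^{-\lambda(t-s)},\\
|G(t,s)|+|\partial_sG^{\bullet x}(t,s)|\le C\big(e^{-\lambda(t-s)}+k(t-s)\big).
\end{gathered}
\end{equation}
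\end{lemma}

\begin{proof}
Since $\dot x$ is bounded, the equation for $y$ gives $|y_t-B_1(x_t)|\le C(h+e^{-t/h})$. This bounds $\dot v$ and shows that
\begin{equation}\label{lag}
\dot x_t=\bar B^\eps(x_t)+O(h+e^{-t/h}).
\end{equation}
A column $(\alpha_t,\beta_t)$ of $G(t,s)$ satisfies $|\alpha_s|+h|\beta_s|=1$ and
\begin{equation}\label{lin}
\dot\alpha=J^{xx}\alpha+J^{xy}\beta,\qquad \beta_t=k(t-s)h\beta_s+\int_s^tk(t-u)J_u^{yx}\alpha_u\,du .
\end{equation}
Hence $\int_s^t|\beta|\le1+C\int_s^t|\alpha|$, and Gronwall's inequality gives $|\alpha_t|\le Ce^{C(t-s)}$. Also $\partial_sG^{\bullet x}=-GJ_s^{\bullet x}$. This settles (F).

In (S), choose $\lambda$ with $|e^{tM_*}|\le Ce^{-2\lambda t}$. Put $J_*=\partial b^0(x_*,B_1(x_*))$, so that $M_*=J_*^{xx}+J_*^{xy}J_*^{yx}$, and fix $\delta>0$. We have $\bar B^\eps=\bar B^0+O(\sqrt\eps)$. Apply Gronwall's inequality to \eqref{lag} until $X^0$ is close to $x_*$, and a quadratic Lyapunov function for $M_*$ afterwards. This gives $T_0$ and $c_0\le\delta$ such that $v$ is bounded and $|J_t-J_*|\le\delta$ for $t\ge T_0$.

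For $s\ge T_0$, the vector $\zeta=\alpha+hJ_*^{xy}\beta$ satisfies
$$|\dot\zeta-M_*\zeta|\le C\delta(|\alpha|+|\beta|).$$
Let $M$ be the supremum of $e^{\lambda(t-s)}|\alpha_t|$ over any bounded interval starting at $s$. On that interval \eqref{lin} gives $|\beta_t|\le k(t-s)+CMe^{-\lambda(t-s)}$. Variation of constants for $\zeta$ then yields $M\le C+C\delta M$, with $C$ independent of $\delta$. Taking $\delta$ small proves \eqref{G}. For $s<T_0$, first use the finite time bound up to $T_0$.
\end{proof}

For an interval $[s,t]$ of length $\Delta\le1$ we will always write
\begin{equation}\label{scales}
\ell=\Delta\wedge h,\qquad S=\sqrt\eta\,\diag\big(\sqrt\Delta\,I_n,\ h^{-1}\sqrt\ell\,I_m\big),\qquad\kappa^2=\min\{\eps,\eta/\Delta\}.
\end{equation}
Since $h\Delta\le\ell$, we have $|S^{-1}|=(\eta\Delta)^{-1/2}$.

\begin{lemma}\label{lem:cov}
The weight $\pi(u)=\eta|S^{-1}G(t,u)|^2$ satisfies $\int_s^t\pi\le C$. If $\Delta\ge h$, then $\pi(u)\le C(\Delta^{-1}+k(t-u))$. Moreover $C^{-1}S^2\le\cC_{s,t}\le CS^2$.
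\end{lemma}

\begin{proof}
By \eqref{G}, $\pi(u)\le C(\Delta^{-1}+h^2\ell^{-1}k(t-u)^2)$. This proves the upper bounds.

By continuity and compactness, $a^\eps(v_u)\ge C^{-1}I$. Join $0$ to a given $z$ by a path $p$ on $[s,t]$ such that $p^x$ is linear, while $p^y$ vanishes until $t-\ell$ and is linear afterwards. The control $c_u=a^\eps(v_u)^{-1/2}(\Lambda^{-1}\dot p_u-J_up_u)$ satisfies $z=\int_s^tG(t,u)a^\eps(v_u)^{1/2}c_u\,du$ and
$$\int_s^t|c_u|^2du\le C\big(|z^x|^2/\Delta+h^2|z^y|^2/\ell\big)=C\eta|S^{-1}z|^2.$$
By Cauchy--Schwarz, $(w\cdot z)^2\le C|S^{-1}z|^2\,w^\top\cC_{s,t}w$ for every $w$. Take $z=S^2w$.
\end{proof}

The operators $\cP_\tau$ represent the Ornstein--Uhlenbeck semigroup with generator $\mathcal L_x=-\theta\cdot\nabla_\theta+\frac12A_1(x):\partial_\theta^2$ and reversible law $\nu_x$. We solve the Poisson equation only for the part of the drift that is not affine in $\theta$. Put
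\begin{align*}
r(v,\theta)&=B_2(x,y+\sqrt\eps\theta)-B_2^\eps(v)-\sqrt\eps\,\partial_yB_2^\eps(v)\theta,\\
\chi(v,\theta)&=\int_0^\infty(\cP_\tau-\cP_\infty)B_2(v,\theta)\,d\tau-\sqrt\eps\,\partial_yB_2^\eps(v)\theta .
\end{align*}

\begin{lemma}\label{lem:corr}
The function $\chi$ is of class $\mathbf C^{(2)}$, $\mathcal L_x\chi=-r$, $\partial_\theta\chi=\sqrt\eps\,\Psi$, and $\int\Psi\,d\nu_x=0$. Moreover
\begin{gather*}
|r|+|\chi|+|\partial_v\chi|\le C\eps(1+|\theta|^2),\qquad |\partial_x^2\chi|+|\Psi|\le C\sqrt\eps(1+|\theta|),\\
|\Psi|+|\partial_v\Psi|+\eps^{-1/2}|\partial_\theta\Psi|\le C .
\end{gather*}
\end{lemma}

\begin{proof}
The difference $z_\tau-z_\infty$ and its first two $x$--derivatives are bounded by $C\sqrt\eps e^{-\tau}(|\theta|+|\xi|)$. The first two $x$--derivatives of $z_\tau$ are bounded by $C\sqrt\eps|\xi|$. Since $B_2$ has three bounded derivatives, we may differentiate twice under the integral defining $\chi$. This gives the identities and the bound on $\partial_x^2\chi$. The assertions about $\Psi$ follow from its definition in the same way.

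For the first bound, let $\mathcal R(v,z)=B_2(x,y+z)-B_2(v)-\partial_yB_2(v)z$. The affine terms cancel, so that
$$\chi=\int_0^\infty\E[\mathcal R(v,z_\tau)-\mathcal R(v,z_\infty)]\,d\tau-\sqrt\eps\,\E[\partial_z\mathcal R(v,z_\infty)]\theta .$$
The same formula holds for $r$, with the integral replaced by its integrand at $\tau=0$. Now use $|\partial_z\mathcal R|+|\partial_v\partial_z\mathcal R|\le C|z|$, $|\partial_z^2\mathcal R|\le C$, and the mean value theorem.
\end{proof}

Split $Y=\widehat Y+\sqrt\eps\,\theta$, where $\widehat Y_0=y_0$, $\theta_0=0$ and
$$h\,d\widehat Y_t=(B_1(X_t)-\widehat Y_t)dt,\qquad d\theta_t=-h^{-1}\theta_tdt+h^{-1/2}\Sigma_1(X_t)dW_t^1 .$$
Then $\theta_t=\cO(1)$, and
\begin{equation}\label{speed}
\frac{d\widehat Y_t}{dt}=k(t)(B_1(x_0)-y_0)+\int_0^tk(t-u)\,dB_1(X_u)=\cO(1+k(t)).
\end{equation}
Put $\widehat V=(X,\widehat Y)$, and define
\begin{gather*}
\cI_{s,t}=V_t-v_t-\Phi(t,s)(V_s-v_s),\\
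\widehat\sigma(v,\theta)=\begin{pmatrix}\Sigma_2(x,y+\sqrt\eps\theta)&\Psi(v,\theta)\Sigma_1(x)\\0&\Sigma_1(x)\end{pmatrix}.
\end{gather*}
By Lemma \ref{lem:corr}, $\widehat\sigma$ is bounded and uniformly Lipschitz in $(v,\sqrt\eps\theta)$, and $\int\widehat\sigma\widehat\sigma^\top d\nu_x=a^\eps(v)$.

\begin{proposition}\label{prop:av}
Uniformly in $0\le s\le t\le T$, we have $\widehat V_t-v_t=\cO(\sqrt\eta)$ and
\begin{equation}\label{dec}
\cI_{s,t}=\sqrt\eta\int_s^tG(t,u)\widehat\sigma(\widehat V_u,\theta_u)\,dW_u+R_{s,t},\qquad R_{s,t}=\cO(\eta).
\end{equation}
\end{proposition}

\begin{proof}
Let $\sigma=\diag(\Sigma_2,\Sigma_1)$ and $\rho=b^0(V)-b^\eps(v)-J(V-v)$. Variation of constants gives
\begin{equation}\label{voc}
\cI_{s,t}=\int_s^tG(t,u)\big(\rho_u\,du+\sqrt\eta\,\sigma(V_u)\,dW_u\big).
\end{equation}
Evaluate $r,\chi,\Psi$ at $(\widehat V_t,\theta_t)$, and put $H_t=\partial_yB_2^\eps(\widehat V_t)-\partial_yB_2^\eps(v_t)$. By Taylor's formula,
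\begin{equation}\label{rho}
\rho=(r+\sqrt\eps H\theta,\ 0)+\widetilde\rho,\qquad|\widetilde\rho|\le C|\widehat V-v|^2 .
\end{equation}
The processes $\widehat V$ and $H$ have zero covariation with $\theta$. It\^o's formula for $\Xi=\chi+\sqrt\eps H\theta$ therefore reads
\begin{equation}\label{ito}
\begin{gathered}
(r+\sqrt\eps H\theta)\,dt=\sqrt\eta\,(\Psi+H)\Sigma_1dW^1+h\,d\Upsilon-h\,d\Xi,\\
d\Upsilon=\partial_v\chi\,d\widehat V+\tfrac\eta2A_2(V):\partial_x^2\chi\,dt+\sqrt\eps\,(dH)\theta .
\end{gathered}
\end{equation}
Thus the identity in \eqref{dec} holds with
\begin{equation}\label{R}
R_{s,t}=\int_s^tG\widetilde\rho\,du+\int_s^tG^{\bullet x}\big(\sqrt\eta\,H\Sigma_1dW^1+h\,d\Upsilon-h\,d\Xi\big).
\end{equation}
We estimate this twice.

\emph{First estimate.} The process $H$ is bounded. By \eqref{speed}, its drift is $\cO(1+k(t))$, and its diffusion coefficient is $\cO(\sqrt\eta)$. Hence $\Xi=\cO(\sqrt\eps)$, while $\Upsilon$ has drift $\cO(\sqrt\eps(1+k(t)))$ and diffusion coefficient $\cO(\eps)$. Integrate the $d\Xi$ term by parts and use \eqref{G}. Since $h\sqrt\eps\le\sqrt\eta$, the second integral in \eqref{R} is $\cO(\sqrt\eta)$.

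Let $\tau_*=\inf\{t:|X_t-x_t|\ge\eta^{1/4}\}$. The formula
\begin{equation}\label{Yhat}
\widehat Y_t-y_t=\int_0^tk(t-u)\big(B_1(X_u)-B_1(x_u)\big)du
\end{equation}
shows that $|\widetilde\rho|\le C\sqrt\eta$ up to time $\tau_*$. Taking the $x$--component of the identity in \eqref{dec} with $s=0$, we get
$$(X_t-x_t)\mathbf 1_{t\le\tau_*}=\cO(\sqrt\eta).$$
The oscillation of $X-x$ on an interval of length $\eta$ is $\cO(\eta)$. A union bound over these intervals gives $\mathbf P(\tau_*\le T)\le C_p(1+T/\eta)\eta^{p/4}$ for every $p$. Since $X_t-x_t=\cO(1+T)$ and $T$ is at most polynomial in $1/\eta$, the indicator can be removed. Together with \eqref{Yhat}, this proves $\widehat V-v=\cO(\sqrt\eta)$.

\emph{Second estimate.} Now $\widetilde\rho=\cO(\eta)$, $H=\cO(\sqrt\eta)$ and $\Xi=\cO(\eps)$. The drift $B_2(V)-B_2^\eps(v)$ of $X-x$ is $\cO(\sqrt\eps)$. Consequently
$$\frac d{dt}(\widehat Y_t-y_t)=\int_0^tk(t-u)\,d\big(B_1(X_u)-B_1(x_u)\big)=\cO(\sqrt\eps).$$
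So the drift of $H$ is $\cO(\sqrt\eps+\sqrt\eta\,|\dot v_t|)$, and the drift of $\Upsilon$ is $\cO(\eps(1+k(t)))$. As $h\eps=\eta$, every term of \eqref{R} is $\cO(\eta)$.
\end{proof}

Let $\mathfrak o_t=h^{-1/2}\int_{-\infty}^te^{-(t-u)/h}dW_u^1$. This is a stationary Ornstein--Uhlenbeck process, and $\Sigma_1(x)\mathfrak o_t$ has law $\nu_x$.

\begin{lemma}\label{lem:mix}
We have $\theta_t-\Sigma_1(x_t)\mathfrak o_t=\cO(\sqrt\eta+h+e^{-t/h})$. If $q$ is uniformly Lipschitz in $(v,\sqrt\eps\theta)$, then for $s\le t$,
$$\E_s\,q(\widehat V_t,\theta_t)=\int q(v_t,\theta)\,\nu_{x_t}(d\theta)+\cO\big(\sqrt\eta+\sqrt\eps\,e^{-(t-s)/h}\big).$$
\end{lemma}

\begin{proof}
For the first assertion, subtract the stochastic convolutions and use $X_u-x_t=\cO(\sqrt\eta+t-u)$. Since $\sqrt\eps h\le\sqrt\eta$, we may then replace $q(\widehat V_t,\theta_t)$ by $q(v_t,\Sigma_1(x_t)\mathfrak o_t)$. By synchronous coupling, $\mathrm{Law}_s(\mathfrak o_t)$ is within Wasserstein distance $Ce^{-(t-s)/h}(1+|\mathfrak o_s|)$ of the stationary law.
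\end{proof}

\section{Normal deviations in total variation.}\label{sec:normal}

We use the Malliavin derivative $D$ and the spaces $\mathbb D^{i,p}$ of \cite{Nu}, together with two known inequalities.
\begin{itemize}
\item The Poincar\'e inequality $\|F-\E F\|_4\le C\big\||DF|_{L^2}\big\|_4$ for $F\in\mathbb D^{1,4}$; see \cite{NPR}.
\item If $F$ is a centered random vector and $\E[F\varphi(F)]=\E[\Gamma\nabla\varphi(F)]$ for a random matrix $\Gamma$ and all smooth test functions $\varphi$, then $\mathcal W_2^2(F,\gamma)\le\E|\Gamma-I|_{\rm HS}^2$ \cite[Proposition 3.1]{LNP}.
\end{itemize}

\begin{lemma}\label{lem:stein}
Let $F$ be a random vector with components in $\mathbb D^{2,8}$. Suppose that $\|D_sF\|_8\le\alpha(s)$ and $\|D^2_{s,s'}F\|_8\le\beta(s,s')$, where $|\alpha|_{L^2}\le C_0$ and the symmetric kernel $\beta$ has operator norm at most $\kappa_0$ on $L^2$. Then
$$d_H(F,\gamma)+\mathcal W_2(F,\gamma)\le C\big(\kappa_0+|\E F|+|\Cov F-I|\big),$$
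where $C$ depends only on $C_0$ and the dimension.
\end{lemma}

\begin{proof}
Translating $\gamma$ by $a$ moves it by at most $|a|$ in either distance, so we may assume $\E F=0$. Put $\delta=\kappa_0+|\Cov F-I|$. With $\mathsf T_\tau$ the Ornstein--Uhlenbeck semigroup on Wiener space, let
$$\mathfrak u_i=\int_0^\infty e^{-\tau}\mathsf T_\tau DF_i\,d\tau,\qquad \Gamma_{ij}=\langle\mathfrak u_i,DF_j\rangle .$$
The covariance identity $\E[F_iF']=\E\langle\mathfrak u_i,DF'\rangle$ holds for every $F'\in\mathbb D^{1,2}$. It gives $\E\Gamma=\Cov F$ and $\E[F\varphi(F)]=\E[\Gamma\nabla\varphi(F)]$.

Since $\mathsf T_\tau$ contracts $L^8$ and $D\mathsf T_\tau=e^{-\tau}\mathsf T_\tau D$, the bounds $\alpha,\beta$ also apply to $\mathfrak u,D\mathfrak u$. Hence $\|D_s\Gamma\|_4\le C\int\beta(s,s')\alpha(s')ds'$. The Minkowski and Poincar\'e inequalities give
$$\|F\|_4+\big\||\mathfrak u|_{L^2}\big\|_4\le C,\qquad\|\Gamma-I\|_4+\big\||D\Gamma|_{L^2}\big\|_4\le C\delta .$$
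This proves the bound on $\mathcal W_2$.

Let $\psi\in[0,1]$ be a fixed smooth function of $\Gamma$, equal to $1$ for $|\Gamma-I|\le\frac14$ and to $0$ for $|\Gamma-I|\ge\frac12$. Apply the covariance identity to $F'=\psi^2(\Gamma^{-1})_{li}\varphi(F)$ and sum over $i$. We obtain
$$\E\big[\psi^2(\nabla\varphi(F)-F\varphi(F))\big]=\E[\psi\varrho\,\varphi(F)],$$
where
$$\psi\varrho_l=\psi^2\big((\Gamma^{-1}-I)F\big)_l-\sum_i\big\langle\mathfrak u_i,D(\psi^2\Gamma^{-1})_{li}\big\rangle .$$
Both terms contain a factor $\psi$, so $|\varrho|\le C(|\Gamma-I||F|+|\mathfrak u|_{L^2}|D\Gamma|_{L^2})$ and $\|\varrho\|_2\le C\delta$.

Let $\mu(A)=\E[\psi^2\mathbf 1_A(F)]$. By the Riesz representation theorem, $\nabla\mu=-(z+\mathfrak s(z))\mu$ in distributions, for some $\mathfrak s$ with $\int|\mathfrak s|^2d\mu\le C\delta^2$. The right side is a finite measure. Thus $\mu$ has a density of bounded variation, and the equation shows that this density lies in $W^{1,1}$. So $q=d\mu/d\gamma$ satisfies $\nabla q=-\mathfrak sq$, and $\int|\nabla\sqrt q|^2d\gamma\le C\delta^2$.

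The law of $F$ dominates $\mu$, and $\int q\,d\gamma=\E\psi^2\ge1-C\delta^2$ by Chebyshev's inequality. The Gaussian Poincar\'e inequality for $\sqrt q$ now gives
$$1-d_H^2(F,\gamma)\ge\Big(\int\sqrt q\,d\gamma\Big)^2\ge\int q\,d\gamma-C\delta^2\ge1-C\delta^2 .\qedhere$$
\end{proof}

\begin{lemma}\label{lem:mall}
Start \eqref{sys} from any point, and let $0<\Delta\le1$. Then $S^{-1}V_\Delta$ satisfies the hypotheses of Lemma \ref{lem:stein} with $C_0\le C$ and $\kappa_0\le C\kappa$, uniformly in the starting point.
\end{lemma}

\begin{proof}
We claim that for $s\le s'\le t\le1$,
\begin{equation}\label{D}
\begin{aligned}
D_sX_t&=\cO(\sqrt\eta),\qquad D_sY_t=\cO\big(\sqrt\eta(1+k(t-s))\big),\\
D^2_{s,s'}X_t&=\cO\big(\eta(1+k(s'-s))\big),\\
D^2_{s,s'}Y_t&=\cO\big(\eta(1+k(s'-s)+k(t-s'))\big).
\end{aligned}
\end{equation}
The derivatives exist by the smoothness of the coefficients. From time $u_0=s$, respectively $u_0=s'$, they solve systems of the form
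\begin{align*}
d\mathsf x&=\big(\partial B_2(V)(\mathsf x,\mathsf y)+\mathsf f_1\big)dt+\sqrt\eta\,\big(\partial\Sigma_2(V)(\mathsf x,\mathsf y)+\mathsf f_2\big)dW^2,\\
h\,d\mathsf y&=\big(\partial B_1(X)\mathsf x-\mathsf y+\mathsf f_3\big)dt+\sqrt\eta\,\big(\partial\Sigma_1(X)\mathsf x+\mathsf f_4\big)dW^1 .
\end{align*}
For $p\ge2$ put $M_t=\sup_{u_0\le u\le t}\|\mathsf x_u\|_p$ and
$$K_0=\|\mathsf x_{u_0}\|_p+h\|\mathsf y_{u_0}\|_p+\int\|\mathsf f_1\|_p+\Big(\eta\int\|\mathsf f_2\|_p^2\Big)^{1/2}+\sup\big(\|\mathsf f_3\|_p+\|\mathsf f_4\|_p\big),$$
with integrals and supremum over $[u_0,1]$. Since $\int k=1$ and $\eta\int k^2\le1$, the mild form of the second equation gives
$$\|\mathsf y_t\|_p\le k(t-u_0)\,h\|\mathsf y_{u_0}\|_p+C(M_t+K_0).$$
Inserting this in the first equation gives $M_t^2\le CK_0^2+C\int_{u_0}^tM_u^2du$. Hence $M_t\le CK_0$.

For the first derivative, the $\mathsf f_i$ vanish and $K_0\le C\sqrt\eta$. For the second, let $c=1+k(s'-s)$. The first derivative bounds give $\mathsf x_{s'}=\cO(\eta c)$ and $\mathsf f_1,\mathsf f_2=\cO(\eta c(1+k(t-s')))$. Because $B_1$ and $\Sigma_1$ depend on $x$ alone, $h\mathsf y_{s'}$, $\mathsf f_3$ and $\mathsf f_4$ are $\cO(\eta)$. Thus $K_0\le C\eta c$, which proves \eqref{D}.

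We can therefore take $\alpha(s)=C(\Delta^{-1/2}+h\ell^{-1/2}k(\Delta-s))$, whose norm in $L^2(0,\Delta)$ is bounded, and
$$\beta(s,s')=C\sqrt{\eta/\Delta}\,\big(1+k(|s-s'|)\big)+Ch\sqrt{\eta/\ell}\;k(\Delta-s\vee s').$$
By Schur's test the first kernel has norm at most $C\sqrt{\eta/\Delta}\,\ell/h\le C\kappa$. The second has Hilbert--Schmidt norm at most $C\sqrt{\eta\Delta}\le C\kappa$.
\end{proof}

\begin{proposition}\label{prop:step}
Let $0<\Delta=t-s\le1$ and $F=\cC_{s,t}^{-1/2}\cI_{s,t}$. Then
$$d_H(\mathrm{Law}_sF,\gamma)+\mathcal W_2(\mathrm{Law}_sF,\gamma)=\cO(\kappa).$$
\end{proposition}

\begin{proof}
Lemma \ref{lem:cov} gives $|\cC_{s,t}^{-1/2}S|\le C$. By the Markov property and the last two lemmas, it suffices to show that $\E_sF$ and $\E_s[FF^\top]-I$ are $\cO(\kappa)$.

First, $S^{-1}R_{s,t}=\cO(\kappa)$. For $\Delta\ge h$ this follows from \eqref{dec}. For $\Delta<h$, comparison with \eqref{voc} gives
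$$R_{s,t}=\int_s^tG\rho\,du-\sqrt\eta\int_s^tG^{\bullet x}\Psi\Sigma_1dW^1 .$$
Here $\rho=\cO(\eps)$ by \eqref{rho}, and $\Psi=\cO(\sqrt\eps)$. Thus $S^{-1}R_{s,t}=\cO(\eps\sqrt{\Delta/\eta}+\sqrt\eps)=\cO(\kappa)$ by Lemma \ref{lem:cov}.

So $F=F^0+\cO(\kappa)$, where $F^0=\cO(1)$ is the normalized stochastic integral in \eqref{dec}, and $\E_sF^0=0$. It\^o's isometry and Lemma \ref{lem:mix}, applied to $\widehat\sigma\widehat\sigma^\top$, give
$$\E_s[F^0(F^0)^\top]-I=\cO\Big(\int_s^t\pi(u)\big(\sqrt\eta+\sqrt\eps\,e^{-(u-s)/h}\big)du\Big).$$
By Lemma \ref{lem:cov}, this is $\cO(\sqrt\eps)$ in all cases and $\cO(\sqrt\eta+\sqrt\eps\,h/\Delta)$ if $\Delta\ge h$. Hence it is $\cO(\kappa)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $P_{s,t}$ be the transition kernel of $V$, and put
$$d_{s,t}=d_H\big(P_{s,t}(V_s,\cdot),Q_{s,t}(V_s,\cdot)\big).$$
For $t-s\le1$, Proposition \ref{prop:step} says that $d_{s,t}=\cO(\kappa)$. By Lemma \ref{lem:chain}, it remains to prove $d_{s,t}=\cO(\sqrt\eta)$ for $t-s>1$.

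Take a uniform partition $s=u_0<\dots<u_L=t$ with mesh in $[\frac12,1]$, and replace the kernels $P$ by $Q$ one at a time. The triangle inequality and the joint convexity of $d_H^2$ give $d_{s,t}\le\sum_{i=1}^L(\E_sd_i^2)^{1/2}$, where
$$d_i=d_H\big(P_{u_{i-1},u_i}Q_{u_i,t}(V_{u_{i-1}},\cdot),\ Q_{u_{i-1},t}(V_{u_{i-1}},\cdot)\big).$$
We know that $d_L=\cO(\sqrt\eta)$. For $i<L$, let $F$ be the vector of Proposition \ref{prop:step} for $[u_{i-1},u_i]$. Up to a common affine bijection, the two laws in $d_i$ are the conditional laws of $\Theta_iF+\xi$ and $\Theta_i\xi'+\xi$. Here $\xi,\xi'$ are standard normal vectors, independent of each other and of the system, and
$$\Theta_i=\cC_{u_i,t}^{-1/2}\,\Phi(t,u_i)\,\cC_{u_{i-1},u_i}^{1/2}.$$
Couple $F$ and $\xi'$ optimally. Convexity and $d_H(\mathcal N(a,I),\gamma)\le|a|$ give
$$d_i\le|\Theta_i|\,\mathcal W_2(\mathrm{Law}_{u_{i-1}}F,\gamma)=\cO(|\Theta_i|\sqrt\eta).$$
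On each piece of the partition $S^2$ is comparable to $\eta\Lambda$, and $\cC_{u_i,t}\ge\cC_{u_{L-1},t}$. Therefore Lemma \ref{lem:cov} and \eqref{G} yield
$$|\Theta_i|\le C|\Lambda^{-1/2}G(t,u_i)\Lambda^{-1/2}|\le Ce^{-\lambda(t-u_i)} .$$
Summing the geometric series finishes the proof.
\end{proof}

\section{Error of the classical limit and exactness of the threshold.}\label{sec:error}

In this section $T$ is fixed. By \eqref{lag} and Gronwall's inequality,
\begin{equation}\label{close}
|x_t-X_t^\eps|\le Ch,\qquad |y_t-B_1(X_t^\eps)|\le C(h+e^{-t/h}).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:classical}]
After adding boundedly many observation times, we may assume that all gaps are at most $1$. Let $\bar\Phi$ be the propagator of $\partial\bar B^\eps(X_t^\eps)$.

Identity \eqref{ito} and the first estimates of $\Xi$ and $\Upsilon$ remain valid for $H=\partial_yB_2^\eps(\widehat V)$. For this choice, $B_2(V)=B_2^\eps(\widehat V)+r+\sqrt\eps H\theta$. By \eqref{speed},
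$$B_2^\eps(\widehat V_t)-\bar B^\eps(X_t)=\cO(h(1+k(t))).$$
Also $|X-X^\eps|^2=\cO(h)$ by Proposition \ref{prop:av} and \eqref{close}. Linearizing $\bar B^\eps$ at $X^\eps$ and integrating the $d\Xi$ term by parts, we obtain
\begin{equation}\label{Zdec}
Z_t^{\eps,\eta}-\bar\Phi(t,s)Z_s^{\eps,\eta}=\int_s^t\bar\Phi(t,u)(\Pi\widehat\sigma)(\widehat V_u,\theta_u)\,dW_u+\cO(h/\sqrt\eta).
\end{equation}
Lemma \ref{lem:mix} and \eqref{close} give
$$\E_s\big[(\Pi\widehat\sigma\widehat\sigma^\top\Pi^\top)(\widehat V_u,\theta_u)\big]=\bar A^\eps(X_u^\eps)+\cO(\sqrt\eta+h+e^{-(u-s)/h}).$$

The transition covariance of $Z^\eps$ is comparable to $\Delta I_n$. Let $F$ be the left side of \eqref{Zdec} normalized by this covariance, and put $\bar\kappa=h/\sqrt{\eta\Delta}\ge\kappa$. If $\bar\kappa\le1$, then $\E_sF=\cO(\bar\kappa)$ and
$$\E_s[FF^\top]-I=\cO(\bar\kappa+\sqrt\eta+h/\Delta)=\cO(\bar\kappa),$$
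because $h/\Delta=\eps\bar\kappa^2$. Lemmas \ref{lem:stein} and \ref{lem:mall} give $d_H(\mathrm{Law}_sF,\gamma)=\cO(\bar\kappa)$, and this is trivial if $\bar\kappa>1$. By convexity and Jensen's inequality, the bound persists when we condition only on the previous observations of $X$. Lemma \ref{lem:chain} now gives the stated estimate.

For fixed $\eps$ we have $\|Z_t^{\eps,\eta}-Z_s^{\eps,\eta}\|_4\le C_\eps\sqrt{t-s}$. This follows from \eqref{Zdec} if $t-s\ge\eta$, and from the boundedness of the coefficients otherwise. Kolmogorov's criterion gives tightness, and hence weak convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $L(\theta)=\partial_y(e\cdot B_2)(v)\theta$, and let $q(\theta)$ be $\partial_y^2(e\cdot B_2)(v)[\theta,\theta]$ minus its $\nu_x$--mean. Taylor's formula and \eqref{mehler} give
\begin{equation}\label{taylor}
\phi_\tau=\sqrt\eps\,e^{-\tau}L+\tfrac\eps2e^{-2\tau}q+O\big(\eps^{3/2}e^{-\tau}(1+|\theta|^3)\big).
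\end{equation}
We have $\nu_x(L^3)=0$, $\nu_x(L\theta)=w/2$ and $\nu_x(L^2q)=\frac12\partial_y^2(e\cdot B_2)[w,w]$. This proves \eqref{K0} and the joint continuity of $\mathcal K^\eps(v)$.

By \eqref{close}, there is an interval $[T_1,T_2]\subset(0,T]$ on which the coefficient in (i), respectively (ii), evaluated at $v_t$, is eventually bounded away from zero. All sums below run over the grid intervals $[t_j,t_{j+1}]\subset[T_1,T_2]$. There $|\dot v|\le C$. Put $\vartheta^j_u=\Sigma_1(x_{t_j})\mathfrak o_u$.

Take three independent copies of the system. For any random variable $\zeta$, with copies $\zeta',\zeta''$, write $\widetilde\zeta=2\zeta-\zeta'-\zeta''$. In each case we construct a polynomial to which Lemma \ref{lem:sing} applies. Random $o(\cdot)$ terms are meant in every $L^p$, unless stated otherwise.

\emph{Case (i).} Both $h$ and $T/N$ are $o(\sqrt\eta)$. Discarding observations can only decrease total variation, so we may pass to a uniform subgrid whose mesh satisfies $h\ll\Delta\ll\sqrt\eta$. Then $\kappa=\sqrt{\eta/\Delta}$ and $\sqrt\Delta=o(\kappa)$. Set
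\begin{align*}
\zeta_j&=(\eta\Delta)^{-1/2}\,e\cdot\big(X_{t_{j+1}}-X_{t_j}-\Delta B_2^\eps(v_{t_j})\big),\\
\zeta_j^0&=\frac1{\sqrt{\eta\Delta}}\int_{t_j}^{t_{j+1}}\phi_0(v_{t_j},\vartheta_u^j)\,du+\frac1{\sqrt\Delta}\int_{t_j}^{t_{j+1}}e^\top\Sigma_2(x_{t_j},y_{t_j}+\sqrt\eps\vartheta_u^j)\,dW_u^2 .
\end{align*}
By Proposition \ref{prop:av} and Lemma \ref{lem:mix}, $V_u=v_{t_j}+(0,\sqrt\eps\vartheta_u^j)+\cO(\sqrt\eta)$ on this interval. Hence $\zeta_j-\zeta_j^0=\cO(\sqrt\Delta)=o(\kappa)$. Also $\E\zeta_j^0=0$. Since $\mathcal L_x\omega=-\phi_0$ and $|\partial_\theta\omega|\le C\sqrt\eps$, It\^o's formula for $\omega(v_{t_j},\vartheta^j_u)$ shows that $\zeta_j^0=\cO(1)$.

Given $W^1$, the second term of $\zeta_j^0$ is a centered Gaussian variable. Ordering the time variables and using reversibility, we find, with coefficients frozen at $v_{t_j}$,
\begin{align*}
\frac{\E(\zeta_j^0)^3}{6\kappa}={}&\eps^{-2}\int_0^\infty\!\!\int_0^\infty\Big(1-\frac{h(\tau+\tau')}\Delta\Big)_+\nu_x(\phi_\tau\phi_0\phi_{\tau'})\,d\tau\,d\tau'\\
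&+\eps^{-1}\int_0^\infty\Big(1-\frac{h\tau}\Delta\Big)_+\nu_x(\phi_\tau\,\cP_0A_e)\,d\tau .
\end{align*}
By \eqref{taylor} and $\nu_x(L^3)=\nu_x(\phi_\tau)=0$, the two averages are $O(\eps^2e^{-\tau-\tau'})$ and $O(\eps e^{-\tau})$. Therefore
$$\E(\widetilde\zeta_j^0)^3=6\,\E(\zeta_j^0)^3=6\kappa\big(\mathcal K^\eps(v_{t_j})+O(h/\Delta)\big).$$
So $\mathfrak m=\sum_j\E(\widetilde\zeta_j^0)^3$ satisfies $|\mathfrak m|\asymp\kappa/\Delta$.

The process $(\mathfrak o,\mathfrak o',\mathfrak o'')$ has spectral gap $1/h$. For $i<j$, the covariance of $(\widetilde\zeta_i^0)^3$ and $(\widetilde\zeta_j^0)^3$ is thus $O(e^{-(j-i-1)\Delta/h})$. The variance of the sum is at most $C/\Delta=o(\mathfrak m^2)$. Since $\zeta_j-\zeta_j^0=o(\kappa)$, it follows that $\mathfrak m^{-1}\sum_j\widetilde\zeta_j^{\,3}\to1$ in probability. Each $\zeta_j$ is affine in the observations of $X$, so Lemma \ref{lem:sing} applies.

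\emph{Case (ii).} Here $N\eps\to\infty$ and $\eps=O(h)$. Thus $\Delta=T/N=o(h)$, and also $\eta=o(\eps)$. With $c_j=\nabla_yA_e(v_{t_j})$, set
$$\zeta_j=\frac{e\cdot\cI^x_{t_j,t_{j+1}}}{\sqrt{\eta\Delta}},\qquad \mathsf y_j=\frac{c_j\cdot(Y_{t_j}-y_{t_j})}{\sqrt\eps},\qquad\mathsf y_j^0=c_j\cdot\vartheta^j_{t_j}.$$
The variables $\zeta_j$ and $\mathsf y_j$ are affine in the observations of $V$. Let $\zeta_j^0$ be the contribution to $\zeta_j$ of the stochastic integral in \eqref{voc}. Since $\rho=\cO(\eps)$, we have $\zeta_j-\zeta_j^0=\cO(\sqrt{\eps\Delta/h})=o(\sqrt\eps)$.

On $[t_j,t_{j+1}]$, Proposition \ref{prop:av} and Lemma \ref{lem:mix} give
$$V_u-v_u=(0,\sqrt\eps\,\vartheta^j_{t_j})+o(\sqrt\eps),$$
and \eqref{lin} gives $G^{xx}(t_{j+1},u)=I+O(\Delta)$. Hence $\mathsf y_j=\mathsf y_j^0+o(1)$. By It\^o's isometry and Taylor's formula,
$$\E_{t_j}\zeta_j^0=0,\qquad\E_{t_j}(\zeta_j^0)^2=a_j+\sqrt\eps\,\mathsf y_j^0+o(\sqrt\eps),$$
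with deterministic $a_j$.

Consider $\mathcal S=\sum_j(\widetilde\zeta_j^{\,2}-6a_j)\widetilde{\mathsf y}_j$. Replacing $\zeta_j$ by $\zeta_j^0$ costs $o(N\sqrt\eps)$. Replacing $(\widetilde\zeta_j^0)^2$ by its conditional mean then costs a martingale of $L^2$ norm $O(\sqrt N)=o(N\sqrt\eps)$. So, in $L^2$,
$$\mathcal S=\sqrt\eps\sum_j\big(4\mathsf y_j^0+(\mathsf y_j^0)'+(\mathsf y_j^0)''\big)\,\widetilde{\mathsf y}_j^0+o(N\sqrt\eps).$$
The main term has mean $\mathfrak m=3\sqrt\eps\sum_jc_j^\top A_1(x_{t_j})c_j\asymp N\sqrt\eps$. By the spectral gap, its variance is at most $C\eps N(1+h/\Delta)=o(\mathfrak m^2)$. Thus $\mathcal S/\mathfrak m\to1$ in probability, and Lemma \ref{lem:sing} applies again.
\end{proof}

\section{Remarks.}\label{sec:rem}

(a) The classical centering cannot be uniform in $\eps$. Take $n=m=1$, $\Sigma_1=\Sigma_2=1$ and $(x_0,y_0)=(0,1)$, with $B_1(x)=x$ and $B_2(x,y)=-y$ on a large ball. Smoothing changes the drift along the trajectories by $O(e^{-c/\eps})$. For $\eta\ll\eps\ll\sqrt\eta$ and fixed $t>0$, solving the linear equations gives $x_t-X_t^\eps=-he^{-t}(1+o(1))$. By Proposition \ref{prop:av}, $|Z_t^{\eps,\eta}|\to\infty$ in probability. Theorem \ref{thm:main} still has error $O(\sqrt\eta)$.

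(b) In terms of the corrector $u$ of \cite{HL}, we have $\partial_Yu=-(\Psi+\partial_yB_2^\eps)$ at $y=B_1(x)$, $Y=y+\sqrt\eps\theta$. So $\bar A^\eps$ is the invariant average of $A_2+\partial_Yu\,A_1\,\partial_Yu^\top$, as in the usual central limit theorem for averaging. The covariances in \cite[Lemma 3.4 and Proposition 2]{HL} are printed as products of averages; they should be averages of products.

(c) Theorem \ref{thm:sharp} needs some non--vanishing condition, since constant coefficients make $V$ Gaussian. For $n=m=1$, $e=1$ and independent $f,g$ with means $\bar f,\bar g$, formula \eqref{K0} becomes
$$\mathcal K^0=-3A_1\bar g'\bar f''\,\big(A_1(\bar g')^2\bar f''\bar f'''+\partial_yA_2\big).$$

(d) In setting (S), the whole sequence $V_1,\dots,V_N$ is asymptotically Gaussian in total variation as long as $N=o(1/\eta)$. As in \cite{HL}, all statements concern the diffusion model. We make no claim about the discrete SCGD iterates.

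\appendix
\section{Two lemmas on distances between laws.}

The first lemma is a variant of the Hellinger process inequalities in \cite[Chapter V]{JS}.

\begin{lemma}\label{lem:chain}
Let $P,Q$ be laws of sequences of $N$ random vectors. Let $P_j,Q_j$ be the conditional laws of the $j$th term given the earlier ones. Then
$$d_H^2(P,Q)\le\sum_{j=1}^N\|d_H(P_j,Q_j)\|_{L^4(P)}^2 .$$
\end{lemma}

\begin{proof}
Put $L_0=1$ and $L_j=\prod_{i\le j}(dQ_i/dP_i)^{1/2}$, using the absolutely continuous parts. Then $\E_PL_j^2\le1$ and
$$d_H^2(P,Q)=1-\E_PL_N=\sum_j\E_P\big[L_{j-1}\,d_H^2(P_j,Q_j)\big].$$
Apply Cauchy--Schwarz to each term.
\end{proof}

\begin{lemma}\label{lem:sing}
Let $P_i$ be laws on Euclidean spaces of arbitrary dimensions, and let $\mathsf V,\mathsf V',\mathsf V''$ be independent with law $P_i$. Suppose that there are odd polynomials $\mathfrak p_i$ of degree at most three with $\mathfrak p_i(2\mathsf V-\mathsf V'-\mathsf V'')\to1$ in probability. Then $\inf_Qd_{TV}(P_i,Q)\to1$, where $Q$ ranges over all Gaussian laws.
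\end{lemma}

\begin{proof}
The Carbery--Wright inequality \cite{CW} states that a polynomial $\mathfrak q$ of degree at most three in a Gaussian vector, with $\E|\mathfrak q|>0$, satisfies $\mathbf P(|\mathfrak q|\le\delta\,\E|\mathfrak q|)\le C\delta^{1/3}$. The constant is absolute.

Under $Q^{\otimes3}$, the vector $2\mathsf V-\mathsf V'-\mathsf V''$ is centered Gaussian. So $\mathfrak q=\mathfrak p_i(2\mathsf V-\mathsf V'-\mathsf V'')-1$ has mean $-1$, and $Q^{\otimes3}(|\mathfrak q|\le\delta)\le C\delta^{1/3}$. On the other hand $P_i^{\otimes3}(|\mathfrak q|\le\delta)\to1$ for every $\delta>0$. Hence $d_{TV}(P_i^{\otimes3},Q^{\otimes3})\to1$ uniformly in $Q$. Three independent maximal couplings show that
$$(1-d_{TV}(P_i,Q))^3\le1-d_{TV}(P_i^{\otimes3},Q^{\otimes3}),$$
which completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BC} V. Bally and L. Caramellino, On the distances between probability density functions, \emph{Electron. J. Probab.}, \textbf{19} (2014).

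\bibitem{BS} S. Bourguin and K. Spiliopoulos, Quantitative fluctuation analysis of multiscale diffusion systems via Malliavin calculus, arXiv:2301.09005.

\bibitem{CW} A. Carbery and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$, \emph{Math. Res. Lett.}, \textbf{8} (2001), 233--248.

\bibitem{Ch} S. Chatterjee, Fluctuations of eigenvalues and second order Poincar\'e inequalities, \emph{Probab. Theory Related Fields}, \textbf{143} (2009), 1--40.

\bibitem{Dh} S. S. Dhama, Uniform-in-time Gaussian fluctuations for multiscale nonlinear stochastic systems via Malliavin calculus, arXiv:2606.23865.

\bibitem{HL} W. Hu and C. J. Li, A convergence analysis of the perturbed compositional gradient flow: Averaging principle and normal deviations, \emph{Discrete Contin. Dyn. Syst.}, \textbf{38} (2018), doi:10.3934/dcds.2018216.

\bibitem{JS} J. Jacod and A. N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd edition, Springer, 2003.

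\bibitem{Kh} R. Khasminskii, On stochastic processes defined by differential equations with a small parameter, \emph{Theory Probab. Appl.}, \textbf{11} (1966), 211--228.

\bibitem{KKM} V. Konakov, D. Kucher and E. Mammen, Strong invariance principles for diffusions, Markov chains and their perturbations, arXiv:2606.11142.

\bibitem{KMW} V. Konakov, E. Mammen and J. Woerner, Statistical convergence of Markov experiments to diffusion limits, \emph{Bernoulli}, \textbf{20} (2014), 623--644.

\bibitem{LBG} D. R. Lamouri, D. Baudry and N. Gast, The bias of nonlinear two-time-scale stochastic approximation under constant step-sizes, arXiv:2609.20409.

\bibitem{LNP} M. Ledoux, I. Nourdin and G. Peccati, Stein's method, logarithmic Sobolev and transport inequalities, \emph{Geom. Funct. Anal.}, \textbf{25} (2015), 256--306.

\bibitem{NN} I. Nourdin and D. Nualart, Fisher information and the fourth moment theorem, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, \textbf{52} (2016), 849--867.

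\bibitem{NPR} I. Nourdin, G. Peccati and G. Reinert, Second order Poincar\'e inequalities and CLTs on Wiener space, \emph{J. Funct. Anal.}, \textbf{257} (2009), 593--609.

\bibitem{Nu} D. Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd edition, Springer, 2006.

\bibitem{PV} E. Pardoux and A. Yu. Veretennikov, On Poisson equation and diffusion approximation 2, \emph{Ann. Probab.}, \textbf{31} (2003), 1166--1192.

\bibitem{RX} M. R\"ockner and L. Xie, Averaging principle and normal deviations for multiscale stochastic systems, \emph{Comm. Math. Phys.}, \textbf{383} (2021), 1889--1937.

\bibitem{Vi} A. Vidotto, An improved second-order Poincar\'e inequality for functionals of Gaussian fields, \emph{J. Theoret. Probab.}, \textbf{33} (2020), 396--427.

\bibitem{WFL} M. Wang, E. X. Fang and H. Liu, Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions, \emph{Math. Program.}, \textbf{161} (2017), 419--449.

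\bibitem{XZ} L. Xie and X. Zhang, Uniform-in-time diffusion approximations for multiscale stochastic systems, arXiv:2604.00692.

\end{thebibliography}
\end{document}
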